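# On the smooth nondegenerate noise models whose posterior mean estimators are variational

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian noise, a posterior mean estimate minimizes the sum of a data fidelity term and a regularization term, and only the second term depends on the prior. We determine which other noise models have this property. The observations may range over any set. We assume that the likelihood is positive and smooth on an open convex set of images, and that at one image the gradients of the log-likelihoods take at least four values, not all on a line. We prove that a single data fidelity term, of any form, yields the posterior means of all log-concave priors as unique minimizers if and only if the model is an exponential family with linear-fractional natural parameter, or a power family built from affine functions. For these models the negative log-likelihood works for every prior, and we give a formula for the regularization term. It follows that, with two or more pixels, no data fidelity term works for Poisson noise, Laplace noise, or non-Gaussian additive noise with a smooth positive density. Under a general position assumption, we also show that replacing the squared error by another smooth nondegenerate loss enlarges the list, locally, only by changes of variables.

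## 1. Introduction

An unknown image $y$ is usually recovered from an observation $x$ in one of two ways. A variational method computes

$$u(x)=\operatorname*{arg\,min}_{y}\{D(x,y)+R(y)\},\tag{1}$$

where the data fidelity term $D$ is chosen according to the noise and the regularization term $R$ according to the images one expects. A Bayesian method combines a likelihood $p(x|y)$ with a prior $\pi$. For the squared error, its optimal output is the posterior mean (PM)

$$u_{PM}(x)=\frac{\int y\,p(x|y)\,d\pi(y)}{\int p(x|y)\,d\pi(y)}.\tag{2}$$

When $D=-\log p$, problem (1) is a maximum a posteriori (MAP) problem with generalized prior $e^{-R}$.

For white Gaussian noise, the first approach contains the second. Louchet and Moisan [13] and Gribonval [9] showed that (2) has the form (1) with a quadratic $D$, although $R$ is generally not the negative logarithm of the prior. Gribonval and Machart [10] treated linear inverse problems with colored Gaussian noise. For log-concave priors $e^{-J/\epsilon}$ and noise variance $t\epsilon$, Darbon and Langlois [4] expressed the regularization term through the solution $S_\epsilon$ of a viscous Hamilton–Jacobi (HJ) equation with initial data $J$:

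$$u_{PM}(x)=\operatorname*{arg\,min}_y\Big\{\tfrac12|x-y|^2+K_\epsilon^*(y)-\tfrac12|y|^2\Big\},\qquad K_\epsilon(x)=\tfrac12|x|^2-tS_\epsilon(x,t).\tag{3}$$

They also showed that $u_{PM}$ is one-to-one. Their paper ends by pointing to non-Gaussian and non-additive noise as the cases it does not cover.

The closest results for other noise models are due to Gribonval and Nikolova [11, 12]. They ask when the posterior mean is a proximal mapping, so that $D$ is prescribed to be quadratic. They prove that this holds for a variant of Poisson noise and for scalar additive log-concave noise, and that among multivariate additive noises it holds only for white Gaussian noise. This leaves open whether a data fidelity term adapted to the noise would succeed where the quadratic one fails. Okudo and Yano [14] construct pairs of priors for which MAP and PM estimates agree asymptotically in the sample size. The reverse problem, of writing a MAP estimator as a Bayes estimator, is studied in [2, 3, 15].

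The question is therefore the following. For which noise models is there *some* data fidelity term with which every posterior mean can be obtained by choosing the regularization term?

### 1.1. Contributions

Theorem 3.1 answers this question for positive smooth likelihoods that are nondegenerate at one point, in the sense of assumption (A3) below. The models are exactly

$$p(x|y)=b(y)\exp\frac{\ell_x(y)}{w(y)}\qquad\text{and}\qquad p(x|y)=b(y)\,\ell_x(y)^{\alpha},$$

where $\ell_x$ and $w$ are affine. We assume no regularity of $D$ or $R$ and no structure on the set of observations. Log-concave priors already force the conclusion. The same list characterizes the models in which the posterior mean always determines the posterior distribution. Thus the representation and the injectivity established in [4] extend to precisely the same models.

Theorem 3.2 extends formula (3) to these models. Proposition 4.3 shows that a continuous data fidelity term that works for all priors must be a positive multiple of $-\log p$, up to trivial terms. For pixelwise independent noise, Corollary 4.1 gives the classification without smoothness. Theorem 4.4 gives a local classification for all smooth nondegenerate loss functions, under a general position assumption.

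The main work lies in proving necessity. Sufficiency for natural exponential families is the convex duality argument of [9, 11]. Power families are known in information geometry as $q$- or $\lambda$-exponential families, and our sufficiency proof for them is a form of the duality in [1, 17], with data and parameter exchanged. We also use cyclical monotonicity, as in [16], and the connection that Eguchi [6] associates with a loss function.

### 1.2. Organization

Section 2 contains the definitions. Section 3 states the classification and proves the representation formula. Section 4 treats common noise models, uniqueness of the data fidelity term, and other loss functions. The longer proofs are in the appendices.

## 2. Background

Throughout, $\Omega\subset\mathbb R^n$ is a nonempty open convex set of images and $X$ is a nonempty set of observations. A *noise model* is a family of positive continuous functions $p(x|\cdot)$ on $\Omega$, indexed by $x\in X$. We write $c_x=-\log p(x|\cdot)$. When these functions are differentiable, we call the vectors $\nabla c_x(y)$, $x\in X$, the *scores* at $y$. Monotonicity is understood in the weak sense.

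**Definition 1 (Priors).** A *prior* is a nonzero Borel measure $\pi$ on $\Omega$ such that $\int(1+|y|)\,p(x|y)\,d\pi(y)<\infty$ for every $x$. The *posterior* at $x$ is the probability measure proportional to $p(x|\cdot)\pi$. Its mean (2) belongs to $\Omega$.

A *compact log-concave prior* is a measure $e^{-J(y)}dy$, where $J$ is proper, convex and lower semicontinuous, and $\operatorname{dom}J$ is a compact subset of $\Omega$ with nonempty interior.

**Definition 2 (Variational estimators).** Let $D\colon X\times\Omega\to\mathbb R\cup\{+\infty\}$ be any function. A map $u\colon X\to\Omega$ is *$D$-variational* if there is a function $R\colon\Omega\to\mathbb R\cup\{+\infty\}$ such that, for every $x$, the point $u(x)$ is the unique minimizer of $D(x,\cdot)+R$.

Uniqueness excludes the trivial choice $D=R=0$. It also has the following consequence. Suppose that $u$ is $D$-variational and that $y=u(x)$ and $y'=u(x')$ are distinct. Both minimal values are finite, so we may add the two strict optimality inequalities and cancel $R$. This gives the *exchange inequality*

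$$D(x,y)+D(x',y')<D(x,y')+D(x',y).\tag{4}$$

In particular, if one estimator maps $(x,x')$ to $(y,y')$ and another maps it to $(y',y)$, then they cannot both be $D$-variational.

## 3. Connections between posterior mean estimators and variational problems

### 3.1. Set-up

We use the following assumptions.

- **(A1)** Each $p(x|\cdot)$ is positive and continuous on $\Omega$.
- **(A2)** Each $p(x|\cdot)$ is of class $C^\infty$.
- **(A3)** At some $y_0\in\Omega$, the set of scores has at least four elements and is not contained in an affine line.

Assumption (A1) is always in force. Assumption (A3) requires $n\ge2$. Remark 3.3 shows that neither of its two requirements can be dropped.

We say that the model is of *exponential type* if

$$p(x|y)=b(y)\exp\big(\ell_x(y)/w(y)\big),\tag{E}$$

and of *power type* if

$$p(x|y)=b(y)\,\ell_x(y)^\alpha.\tag{P}$$

Here $b$ is a positive function, and $\ell_x$ and $w$ are affine. In (E) we require $w>0$ on $\Omega$. In (P) we require $\ell_x>0$ on $\Omega$, and $\alpha\ne0$ is a constant. In both cases, a positive factor depending only on $x$ can be absorbed into $\ell_x$.

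### 3.2. Classification of noise models

**Theorem 3.1.** *Suppose that (A1)–(A3) hold. The following statements are equivalent.*

1. *There is a function $D$ such that $u_{PM}$ is $D$-variational for every compact log-concave prior.*
2. *For every prior, $u_{PM}$ is $D$-variational with $D=-\log p$.*
3. *For every compact log-concave prior, two observations with the same posterior mean have the same posterior.*
4. *Every likelihood ratio $p(x|\cdot)/p(x'|\cdot)$ is monotone along every segment in $\Omega$.*
5. *The model is of exponential type or of power type.*

*Under (A1) alone, statement 5 implies statements 1–3, and each of statements 1–3 implies statement 4.*

*Proof.* See Appendix A. ∎

**Example 1 (Gaussian noise of unknown variance).** Let $y=(m,v)\in\mathbb R^d\times(0,\infty)$ and $x\sim N(m,vI)$. This model is of exponential type, with $w(y)=v$ and $\ell_x(y)=\langle x,m\rangle-|x|^2/2$. The joint posterior mean of the image and the noise variance is therefore a MAP estimate.

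**Example 2 (Speckle with a random gain).** Let $y_i>0$ be inverse intensities, and let $x_i=g_i/(\tau y_i)$. Here the $g_i$ and the common gain $\tau$ are independent Gamma variables of unit scale, with shapes $k$ and $\nu$ respectively. Integrating over $\tau$ gives

$$p(x|y)\propto\Big(\prod_i y_i^kx_i^{k-1}\Big)(1+\langle x,y\rangle)^{-nk-\nu},$$

which is of power type. So is the centered multivariate Student distribution, as a function of its inverse scale matrix.

### 3.3. Representation of the regularization term

Fix a model of one of the two types and a prior $\pi$. Define

$$S(x)=\begin{cases}-\log\displaystyle\int w\,p(x|\cdot)\,d\pi&\text{in case (E)},\\[6pt]-\dfrac{\alpha}{\alpha+1}\log\displaystyle\int\ell_x\,p(x|\cdot)\,d\pi&\text{in case (P) with }\alpha\ne-1,\\[6pt]\dfrac{\int\log(\ell_x/\ell_{x_0})\,b\,d\pi}{\int b\,d\pi}&\text{in case (P) with }\alpha=-1,\end{cases}$$

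where $x_0$ is any fixed observation.

**Theorem 3.2.** *Suppose that the model is of exponential or power type, and let $\pi$ be any prior. Then $S$ is finite, and the lower semicontinuous function*

$$R(y)=\sup_{x\in X}\{S(x)-c_x(y)\}\tag{5}$$

*satisfies*

$$S(x)=\min_{y\in\Omega}\{c_x(y)+R(y)\}.\tag{6}$$

*The minimum is attained at $u_{PM}(x)$. If it is also attained at $u_{PM}(x')$, then $x$ and $x'$ have the same posterior. Consequently, $u_{PM}(x)$ is the unique minimizer once $R$ is increased by $1$ outside the range of $u_{PM}$.*

*Proof.* Write $u_x=u_{PM}(x)$. We claim that

$$S(x')-c_{x'}(u_x)\le S(x)-c_x(u_x),\tag{7}$$

with equality only if the posteriors at $x$ and $x'$ coincide.

In case (E), let $Q_x$ be the probability measure proportional to $w\,p(x|\cdot)\pi$, and put $r=(\ell_{x'}-\ell_x)/w=c_x-c_{x'}$. The numerator and denominator of $r$ are affine, so $r(u_x)=\int r\,dQ_x$. Jensen's inequality gives

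$$S(x)-S(x')=\log\int e^r\,dQ_x\ge r(u_x),$$

which is (7).

In case (P), let $Q_x$ be proportional to $\ell_x\,p(x|\cdot)\pi$, and put $r=\ell_{x'}/\ell_x$. Again $r(u_x)=\int r\,dQ_x$. Let $M_s$ be the power mean of $r$ of order $s$ under $Q_x$, with $M_0$ the geometric mean. When $\alpha=-1$, the measure $Q_x$ does not depend on $x$, so $r$, $1/r$ and hence $\log r$ are integrable. The other integrals are finite by Definition 1. Since $M_s$ increases with $s$, for either sign of $\alpha$ we have

$$S(x)-S(x')=\alpha\log M_{\alpha+1}\ge\alpha\log M_1=(c_x-c_{x'})(u_x).$$

In both cases, equality forces $r$ to be constant $\pi$-almost everywhere. This proves the claim.

By (7), $R(u_x)=S(x)-c_x(u_x)$. By (5), $c_x+R\ge S(x)$ everywhere. This proves (6). Finally, if $u_{x'}$ minimizes $c_x+R$, then equality holds in (7) with $x$ and $x'$ exchanged. ∎

For the Gaussian model of [4], $S$ equals $S_\epsilon/\epsilon$ and $t\epsilon R$ equals $K_\epsilon^*-\frac12|\cdot|^2$, up to additive constants. Then (6) is the Lax–Oleinik formula behind (3). In general $R$ need not be convex. However, $c_x+R$ is a supremum of functions that are monotone along segments, so its sublevel sets are convex.

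**Remark 3.3 (Sharpness of (A3)).** Consider scalar additive logistic noise, whose scores lie on a line. For every compact log-concave prior, $u_{PM}$ is continuous and increasing [11]. Hence $u_{PM}=\Psi'$ for a convex $C^1$ function $\Psi$, and $u_{PM}(x)$ is the unique minimizer of $\Psi^*(y)-xy$. Statement 1 holds, but statement 5 does not.

Three non-collinear scores do not suffice either. For $y$ near $(-1,0)$, let $r_1<r_2<r_3$ be the roots of $r^3+y_1r+y_2$. Take three observations with

$$c_0=0,\qquad c_1=r_1,\qquad c_2=r_1+r_2=-r_3.\tag{8}$$

On a small disc, statement 2 holds and statement 5 fails; see Appendix D. This example comes from the classical description of hexagonal webs of lines by cubic curves, due to Graf and Sauer [8].

## 4. Consequences and extensions

### 4.1. Common noise models

**Corollary 4.1 (Independent pixels).** *Let $\Omega$ be a product of intervals, let $X=\prod_iX_i$, and let $p(x|y)=\prod_ip_i(x_i|y_i)$ with positive continuous factors. Suppose that at least two pixels have a nonconstant likelihood ratio. Then each statement of Theorem 3.1 is equivalent to*

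$$p_i(x_i|y_i)=a_i(x_i)\,b_i(y_i)\,e^{T_i(x_i)y_i}\quad\text{for every }i,\tag{9}$$

*for some functions $a_i$, $b_i$ and $T_i$.*

*Proof.* Formula (9) is of exponential type, so it suffices to derive it from statement 4. Let $A$ be a log-likelihood ratio of one pixel, and let $B$ be a nonconstant log-likelihood ratio of another. Both $A(s)+B(t)$ and $A(s)-B(t)$ are log-likelihood ratios of the full model.

If $s_0$ and $s_1$ are close to a given point, there are $t_0,t_1$ with $B(t_1)-B(t_0)=A(s_1)-A(s_0)$. A monotone function with equal end values is constant. Apply this to $A-B$ on the segment from $(s_0,t_0)$ to $(s_1,t_1)$, and to $A+B$ on the segment from $(s_0,t_1)$ to $(s_1,t_0)$. At the common midpoint $(\bar s,\bar t)$,

$$A(\bar s)-B(\bar t)=A(s_0)-B(t_0),\qquad A(\bar s)+B(\bar t)=A(s_1)+B(t_0).$$

Thus $2A(\bar s)=A(s_0)+A(s_1)$. By continuity $A$ is affine, which gives (9). ∎

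For two or more pixels, this rules out Poisson and multiplicative Gamma noise when the unknowns are the intensities. It also rules out independent Laplace, logistic and Student noise.

**Corollary 4.2 (Additive noise and nonlinear measurements).**

*(i) Let $X=\Omega=\mathbb R^n$ with $n\ge2$, and let $p(x|y)=e^{-V(x-y)}$, where $e^{-V}$ is a smooth positive probability density. The statements of Theorem 3.1 hold if and only if this density is Gaussian.*

*(ii) Let $x=A(y)+z$, where $z$ is standard Gaussian in $\mathbb R^m$ and $A\colon\Omega\to\mathbb R^m$ is smooth, with rank at least two at some point. The statements of Theorem 3.1 hold if and only if $wA$ is affine for some affine function $w$ that is positive on $\Omega$.*

*Proof.* In both parts, the stated models are of exponential type. We prove necessity.

(i) If the range of $\nabla V$ lay on a line, some directional derivative of $V$ would be constant, contradicting integrability. This range is also connected, so (A3) holds. Positive affine functions on $\mathbb R^n$ are constant. Statement 5 therefore implies that $V(x-y)-V(-y)$ is affine in $y$ for every $x$. Hence $V$ has constant Hessian.

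(ii) At a point of rank at least two, the scores fill a subspace of dimension at least two, so (A3) holds. The function $c_x+c_{-x}-2c_0$ is constant. In case (P), this makes $\ell_x\ell_{-x}$ proportional to $\ell_0^2$. Then every $\ell_x$ is proportional to $\ell_0$, contradicting (A3). In case (E), $\langle x,A\rangle$ equals $(\ell_x-\ell_0)/w$ up to a constant, so $wA$ is affine. ∎

### 4.2. Uniqueness of the data fidelity term

**Proposition 4.3.** *Suppose that (A1)–(A3) hold and that the model is of exponential or power type. Let $D$ be finite and continuous in $y$. If $u_{PM}$ is $D$-variational for every prior supported on two points, then*

$$D(x,y)=-\tau\log p(x|y)+A(x)+B(y)$$

*for a constant $\tau>0$ and some functions $A$ and $B$.*

*Proof.* See Appendix B. ∎

### 4.3. Bayes estimators for other loss functions

One might hope to avoid these restrictions by changing the loss. Call $L\colon U\times U\to[0,\infty)$ a *regular loss* on an open set $U$ if it satisfies the following conditions.

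- $L$ is smooth and $L(y,y)=0$.
- The Hessian of $L$ in its first variable is positive definite on the diagonal.
- For every compact $K\subset U$ and $\delta>0$, we have $\inf\{L(u,y):y\in K,\ |u-y|\ge\delta\}>0$.

A *Bayes estimate* minimizes the posterior expectation of $L(u,\cdot)$ over $u\in U$. We use Definition 2 with $U$ in place of $\Omega$.

**Theorem 4.4.** *Suppose that (A1) and (A2) hold and that $n\ge2$. Suppose that there are $n+2$ scores at $y_0$, any $n+1$ of which are affinely independent. The following statements are equivalent.*

*(a) There are an open neighborhood $U$ of $y_0$, a regular loss on $U$, and a function $D$ with the following property: for every finitely supported prior on $U$ whose Bayes estimates exist and are unique, the Bayes estimator is $D$-variational.*

*(b) There are smooth coordinates $\phi$ near $y_0$ in which the model is of exponential type with $w=1$, or of power type.*

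**Corollary 4.5.** *Let $X=\Omega=\mathbb R^n$ with $n\ge2$. Let the noise be additive, with independent components $Z_i$ that have a common smooth positive density. Then statement (a) holds at a given point if and only if $Z_1$ is Gaussian, or $e^{\kappa Z_1}$ has a Gamma distribution for some $\kappa\ne0$.*

*Proofs.* See Appendix C. ∎

## 5. Conclusion

Under assumptions (A1)–(A3), a prior-independent data fidelity term reproduces all posterior means exactly for models of exponential or power type. For these models, the regularization term is the generalized Legendre transform (5). For all the others, two log-concave priors already rule out every data fidelity term. Our results concern representations valid for a whole class of priors, and they do not exclude a representation for a particular prior. We have not treated likelihoods that vanish on part of $\Omega$, or losses that depend on the prior or on the observation.

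## Appendix A. Proof of Theorem 3.1

Theorem 3.2 shows that statement 5 implies statements 2 and 3, and statement 2 clearly implies statement 1. Step 1 below derives statement 4 from either statement 1 or statement 3, using only (A1). Steps 2–4 derive statement 5 from statement 4.

### Step 1. Two priors with exchanged posterior means

**Lemma A.1.** *Suppose that $p(x|\cdot)/p(x'|\cdot)$ is not monotone on some segment. Then there are a convex body $K\subset\Omega$ containing this segment and a nonempty open set $N\subset\Omega$ with the following property. For all $y,y'\in N$, some compact log-concave prior with positive density on $K$ satisfies $u_{PM}(x)=y$ and $u_{PM}(x')=y'$.*

*Proof.* Choose affine coordinates $(s,z)\in\mathbb R\times\mathbb R^{n-1}$ in which the segment is $I\times\{0\}$, with $I$ compact. Put $q_0(s)=p(x|s,0)$ and $q_1(s)=p(x'|s,0)$. We apply the viscous HJ representation of [4] with the roles of prior and likelihood exchanged. Let

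$$S_j(m,t)=-\log\Big(\frac1{\sqrt{2\pi t}}\int_Ie^{-(m-s)^2/2t}q_j(s)\,ds\Big),\qquad j=0,1.$$

As $t\to0$, we have $S_j(m,t)\to-\log q_j(m)$ for $m\in\operatorname{int}I$. Hence $S_0(\cdot,t)-S_1(\cdot,t)$ is not monotone for some $t>0$, and it has a critical point $m$. The probability measure on $I$ proportional to $e^{-(m-s)^2/2t}q_j(s)\,ds$ has mean $m-t\,\partial_mS_j(m,t)$. The two means are therefore equal to the same number $\bar s\in\operatorname{int}I$.

Let $Q=I\times[-1,1]^{n-1}$ and $J_0(s,z)=(s-m)^2/2t+|z|^2$. The probability densities $\rho_j\propto q_je^{-J_0}$ on $Q$ have the common mean $\bar y=(\bar s,0)$.

We claim that the $2n$ functions $(y-\bar y)_i\,\rho_j(y)$ are linearly independent. Suppose that

$$\langle\sigma,y-\bar y\rangle\rho_0(y)=\langle\sigma',y-\bar y\rangle\rho_1(y)\quad\text{on }Q.$$

The two linear forms have the same sign near $\bar y$. They are thus both zero or positive multiples of each other. The second alternative would make $q_0/q_1$ constant, which proves the claim.

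By the Weierstrass approximation theorem, there are therefore polynomials $h_1,\dots,h_{2n}$ for which the square matrix

$$\Big(\int_Qh_k(y)\,(y-\bar y)_i\,\rho_j(y)\,dy\Big)_{(i,j),\,k}\tag{10}$$

is invertible. Put $J_\theta=J_0-\sum_k\theta_kh_k$. For small $\varepsilon\ge0$, let $G_\varepsilon(\theta)\in\mathbb R^{2n}$ be the pair of means of the probability densities on $Q$ proportional to

$$p(x|s,\varepsilon z)\,e^{-J_\theta(s,z)}\quad\text{and}\quad p(x'|s,\varepsilon z)\,e^{-J_\theta(s,z)}.$$

Then $G_0(0)=(\bar y,\bar y)$, and the Jacobian of $G_0$ at $0$ is (10).

Choose a small closed ball $B$ about $0$ on which $G_0$ is a diffeomorphism and for which every $J_\theta$, $\theta\in B$, is convex on $Q$. As $\varepsilon\to0$, $G_\varepsilon\to G_0$ uniformly on $B$. By stability of the Brouwer degree, $G_\varepsilon(B)$ contains a neighborhood of $(\bar y,\bar y)$ for small $\varepsilon>0$. The images of the measures $1_Qe^{-J_\theta}\,ds\,dz$ under $(s,z)\mapsto(s,\varepsilon z)$ are the required priors. ∎

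Suppose that statement 4 fails. Take distinct $y,y'\in N$. The priors realizing $(y,y')$ and $(y',y)$ cannot both satisfy the exchange inequality, so statement 1 fails. Taking $y=y'$ shows that statement 3 fails, because the likelihood ratio is not constant on $K$.

### Step 2. A common differential equation

We regard differentials as linear forms and Hessians as quadratic forms, and we multiply them as polynomials. For later use in Appendix C, let $\Gamma$ be a smooth field of symmetric bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. Set

$$\mathcal Hf(e)=\nabla^2f[e,e]-df(\Gamma(e,e)).$$

Consider the following condition.

**(G)** For every difference $f=c_x-c_{x'}$, at every point where $df\ne0$, the form $\mathcal Hf$ vanishes on $\ker df$. Equivalently, $df$ divides $\mathcal Hf$.

Statement 4 implies (G) with $\Gamma=0$, since otherwise $f$ would have a strict local extremum along a line.

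Fix observations $x_0,x_1,x_2$. Write $f_x=c_x-c_{x_0}$, $f_i=f_{x_i}$, $\xi=df_1$ and $\eta=df_2$.

**Lemma A.2.** *Suppose that (G) holds on an open set $U$ on which $\xi$ and $\eta$ are linearly independent. Then there are a smooth one-form $a$ and a smooth function $\lambda$ on $U$ such that*

$$\mathcal Hf_x=df_x\,(2a+\lambda\,df_x)\qquad\text{for every }x\in X.\tag{11}$$

*Proof.* By (G), $\mathcal Hf_1=\xi A$ and $\mathcal Hf_2=\eta B$ for smooth one-forms $A$ and $B$. Moreover, $\xi-\eta$ divides

$$\xi A-\eta B=(\xi-\eta)A+\eta(A-B).$$

Hence $A-B=\lambda(\xi-\eta)$ for a smooth function $\lambda$. Put $2a=A-\lambda\xi=B-\lambda\eta$. Then (11) holds for $x_0$, $x_1$ and $x_2$.

For any other observation, put $\zeta=df_x$ and $E=\mathcal Hf_x-\zeta(2a+\lambda\zeta)$. We have

$$\zeta(2a+\lambda\zeta)-\omega(2a+\lambda\omega)=(\zeta-\omega)\big(2a+\lambda(\zeta+\omega)\big).$$

Together with (G), this shows that $\zeta-\omega$ divides $E$ for each $\omega\in\{0,\xi,\eta\}$ different from $\zeta$. The identity also shows that taking $x_1$ as the base observation replaces $a$ by $a+\lambda\xi$ and leaves $\lambda$ and $E$ unchanged. We may therefore relabel $x_0,x_1,x_2$ freely.

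Call the three lines through pairs of $0,\xi,\eta$ the *side lines*. If $\zeta$ lies on none of them, the quadratic form $E$ has three pairwise nonproportional linear factors. Hence $E=0$.

Suppose next that $\zeta$ lies on one fixed side line throughout a ball. After relabeling, $\zeta$ is a multiple of $\xi$ there. Locally $f_x=F(f_1)$ for a smooth function $F$, and

$$E=\big(F''+\lambda F'(1-F')\big)\,\xi^2.$$

This form is divisible by $\zeta-\eta$, which is not proportional to $\xi$. Hence $E=0$, that is,

$$F''(f_1)=\lambda\,F'(f_1)\big(F'(f_1)-1\big).\tag{12}$$

The points not covered by these two cases lie on the boundaries of three relatively closed sets, so they form a nowhere dense set. By continuity, $E=0$ on $U$. ∎

Now differentiate (11), substitute (11) for the second derivatives that appear, and use $\partial_k\partial_{ij}f_x=\partial_j\partial_{ik}f_x$. Among the terms nonlinear in $df_x$, only those containing $d\lambda$ survive. Thus every $\zeta=df_x$ satisfies

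$$\mathcal L(\zeta)_{ijk}+\zeta_i\,(\zeta_j\partial_k\lambda-\zeta_k\partial_j\lambda)=0,\tag{13}$$

where, at each point, $\mathcal L$ is a linear map independent of $x$. When $\Gamma=0$, equation (11) reads $\partial_j\zeta_i=a_i\zeta_j+a_j\zeta_i+\lambda\zeta_i\zeta_j$, and the computation gives

$$\mathcal L(\zeta)_{ijk}=P_{ik}\zeta_j-P_{ij}\zeta_k+(P_{jk}-P_{kj})\zeta_i,\qquad P_{ik}=\partial_ka_i-a_ia_k.\tag{14}$$

We record one consequence of (13), valid for any $\Gamma$. Suppose that, at some point, $\zeta=\sum_m\gamma_m\zeta^{(m)}$, where $\zeta$ and the $\zeta^{(m)}$ are among the forms $df_x$ and the $\zeta^{(m)}$ are linearly independent. Subtracting the corresponding instances of (13) eliminates $\mathcal L$. Comparing the coefficients of $\zeta^{(m)}$ in the index $i$ then gives

$$\gamma_m\,d\lambda\wedge(\zeta-\zeta^{(m)})=0\qquad\text{for every }m.\tag{15}$$

### Step 3. Local integration

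Let $\Gamma=0$. By (A3), we can choose $x_0,\dots,x_3$ and a ball $U$ about $y_0$ on which the four scores are distinct and $\xi,\eta$ are independent. Put $\zeta=df_3$. We show that $d\lambda=0$ and $P=0$ on $U$.

We begin with a pointwise computation. Suppose that $d\lambda=\beta\xi$ at some point, and choose linear coordinates in which $\xi=dy_1$ and $\eta=dy_2$ there. Equation (13) for $\xi$, with $j=1$ and $k\ne1$, gives

$$P_{ik}=0\quad(i,k\ne1),\qquad P_{21}=2P_{12}.$$

Equation (13) for $\eta$, with $j=2$ and $k\ne2$, gives

$$P_{ik}=0\quad(i,k\ne2),\qquad 2P_{21}-P_{12}+\beta=0.$$

Consequently, in any linear coordinates,

$$P_{ik}=-\frac\beta3\,(\xi_i\eta_k+2\eta_i\xi_k).\tag{16}$$

In particular, $d\lambda=0$ implies $P=0$. It remains to prove $d\lambda=0$ on a dense subset of $U$. As in Lemma A.2, the following three cases cover such a subset.

*Case 1: $\xi,\eta,\zeta$ are linearly independent.* Let $v\in\ker\xi\cap\ker\eta$, and contract (13) with $v$ in the index $i$. The form with components $\sum_iv_iP_{ik}$ is then a multiple of both $\xi$ and $\eta$, so it vanishes. The same argument applies to the other two pairs. The three common kernels span $\mathbb R^n$, so $P=0$. Now (13) gives $d\lambda\wedge\xi=d\lambda\wedge\eta=0$, whence $d\lambda=0$.

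*Case 2: $\zeta=\gamma_1\xi+\gamma_2\eta$, and $\zeta$ lies on no side line.* Here $\gamma_1\gamma_2\ne0$, and the forms $\zeta-\xi$ and $\zeta-\eta$ are independent. By (15), $d\lambda=0$.

*Case 3: $\zeta$ lies on one fixed side line throughout a ball.* After relabeling, $f_3=F(f_1)$ locally. Since the four scores are distinct, $F'\notin\{0,1\}$. By (12), $\lambda$ is a smooth function of $f_1$. Thus $d\lambda=\beta\xi$, and (16) holds on an open set, with $\mu=-\beta/3$ a function of $f_1$.

Fix a point of this set, and again choose coordinates in which $\xi=dy_1$ and $\eta=dy_2$ there. Since $\partial_ka_i=P_{ik}+a_ia_k$, the equality $\partial_2\partial_1a_2=\partial_1\partial_2a_2$ becomes

$$\partial_2P_{21}-\partial_1P_{22}+a_1P_{22}+a_2(P_{12}-2P_{21})=0.\tag{17}$$

At this point $\partial_2\mu=0$, while (11) gives $\partial_2\xi_1=\partial_1\xi_2=a_2$ and $\partial_2\eta_2=2a_2+\lambda$. From (16) we obtain

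$$\partial_2P_{21}=\mu(6a_2+2\lambda),\qquad\partial_1P_{22}=3\mu a_2,\qquad P_{22}=0,\qquad P_{12}-2P_{21}=-3\mu.$$

Equation (17) reduces to $2\mu\lambda=0$. Hence $d(\lambda^2)=0$ on the open set, and $\lambda$ is locally constant there.

We have shown that $\lambda$ is constant and that $\partial_ka_i=a_ia_k$ on $U$. The form $a$ is therefore closed, so $a=-d\log w$ for some $w>0$. Moreover, $\partial_{ik}w=-wP_{ik}=0$, so $w$ is affine. Define

$$\psi_x=\frac{1-e^{-\lambda f_x}}{\lambda}\quad\text{if }\lambda\ne0,\qquad\psi_x=f_x\quad\text{if }\lambda=0.\tag{18}$$

By (11), $\nabla^2\psi_x=2a\,d\psi_x$, and hence $\nabla^2(w\psi_x)=0$. Thus there are affine functions $k_x$ such that

$$w\,\psi_x=k_x\qquad\text{for every }x\in X\tag{19}$$

on $U$. In particular, all the $f_x$ are real analytic on a common ball about any point at which (A3) holds.

### Step 4. Continuation to $\Omega$

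Extend $w$ and $k_x$ affinely, and define $\psi_x$ on $\Omega$ by (18). Let $W$ be the interior of the set on which (19) holds. We show that $W$ is closed in $\Omega$.

Let $y_*\in\Omega\cap\overline W$. The identities (19) and their first derivatives hold at $y_*$. If $w(y_*)=0$, then $k_x(y_*)=0$ and $dk_x=\psi_x(y_*)\,dw$. Every $k_x$ would then be a multiple of $w$, and every $f_x$ would be constant on $U$. This contradicts (A3), so $w(y_*)\ne0$.

Next we compare the scores at $y_*$ and $y_0$.

- If $\lambda=0$, then $df_x=d(k_x/w)$ at $y_*$. The linear map $k\mapsto d(k/w)(y_*)$ on affine functions has kernel $\mathbb Rw$.
- If $\lambda\ne0$, put $\ell_x=w-\lambda k_x$. At $y_*$ we have $\ell_x=we^{-\lambda f_x}\ne0$ and $df_x=\lambda^{-1}(dw/w-d\ell_x/\ell_x)$. A finite set of these forms is affinely independent exactly when the corresponding $\ell_x$ are linearly independent.

In both cases, whether a given set of observations has affinely independent scores does not depend on the point. Applying this to pairs and triples shows that (A3) holds at $y_*$. By Step 3, the $f_x$ are analytic on a common ball about $y_*$. This ball meets $W$, so it is contained in $W$ by the identity theorem.

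Therefore $W=\Omega$. The function $w$ does not vanish on $\Omega$, so it is positive. If $\lambda=0$, then $p(x|\cdot)=p(x_0|\cdot)e^{-k_x/w}$, which is (E). If $\lambda\ne0$, then $\ell_x>0$ and $p(x|\cdot)=p(x_0|\cdot)(\ell_x/w)^{1/\lambda}$, which is (P). ∎

## Appendix B. Proof of Proposition 4.3

By Step 4 above, distinctness and collinearity of scores do not depend on the point. Take $x,x'$ with distinct scores, and put $\Lambda=c_{x'}-c_x$ and $\Delta=D(x',\cdot)-D(x,\cdot)$.

Suppose that $\Lambda(y)<\Lambda(y')$. Set $\rho=e^{\Lambda(y')-\Lambda(y)}$ and

$$z_k=\frac{y+\rho^ky'}{1+\rho^k},\qquad k\in\mathbb Z.$$

For each $k$, some prior on $\{y,y'\}$ has $u_{PM}(x')=z_k$ and $u_{PM}(x)=z_{k+1}$. By (4), the sequence $\Delta(z_k)$ is strictly increasing. Letting $k\to\pm\infty$ gives $\Delta(y)<\Delta(y')$. Since $\Lambda$ has no critical point and $\Delta$ is continuous, it follows that $\Delta=F\circ\Lambda$ for a continuous, strictly increasing function $F$.

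Now take three observations with non-collinear scores. Two of their log-likelihood ratios define a submersion $y\mapsto(s,t)$, and the three corresponding functions satisfy $F_1(s)+F_2(t)=F_3(s+t)$ on its image. Differentiating in the sense of distributions shows that they are locally affine with a common slope. This slope is positive, and it is constant because $\Omega$ is connected.

Fix one such triple $x_0,x_1,x_2$, with slope $\tau$. The three side lines have no common point, so any observation $x$ forms a non-collinear triple with two of $x_0,x_1,x_2$. That triple also has slope $\tau$. Hence $D(x,\cdot)-D(x_0,\cdot)-\tau(c_x-c_{x_0})$ is constant for every $x$. ∎

## Appendix C. Proofs of Theorem 4.4 and Corollary 4.5

**Proof of Theorem 4.4.** Suppose that (b) holds. Choose $U$ so that $\phi(U)$ is a ball, and take $L(u,y)=|\phi(u)-\phi(y)|^2$. The Bayes estimate is the posterior mean in the coordinates $\phi$, so Theorem 3.2 gives (a).

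Suppose that (a) holds, and put $g(u,y)=\nabla_uL(u,y)$. Since $g(y,y)=0$, the matrix $\partial_yg(u,u)=-\nabla_u^2L(u,u)$ is invertible. Define

$$\Gamma_u(e,e)=\big(\partial_yg(u,u)\big)^{-1}\partial_y^2g(u,u)[e,e].$$

We verify (G) for this $\Gamma$.

Fix $u\in U$. Choose a ball $B'$ about $u$ such that $\nabla_u^2L$ is positive definite on $B'\times B'$. By regularity of $L$, there is a smaller ball $B$ about $u$ such that

$$\sup_{B\times B}L<\inf_{(U\setminus\frac12B')\times B}L,$$

where $\frac12B'$ is the concentric ball of half the radius. For a finitely supported prior in $B$, every Bayes estimate therefore exists and is unique. It is the only critical point of the posterior risk in $B'$.

Let $x,x'$ have distinct scores at $u$, and consider the vectors

$$\big(p(x|y)\,g(u,y),\ p(x'|y)\,g(u,y)\big)\in\mathbb R^{2n},\qquad y\in B.\tag{20}$$

Suppose that they lie in no closed half-space bounded by a hyperplane through the origin. Then $0$ is interior to the convex hull of finitely many of them, corresponding to points $y^1,\dots,y^M$. For all $v,v'$ near $u$, the origin is still a convex combination of the vectors

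$$\big(p(x|y^k)\,g(v,y^k),\ p(x'|y^k)\,g(v',y^k)\big).$$

The weights define a prior whose Bayes estimates at $x$ and $x'$ are $v$ and $v'$. Exchanging distinct points $v$ and $v'$ contradicts (4).

The vectors (20) therefore lie in such a half-space. Let $\Lambda$ be $c_{x'}-c_x$ minus its value at $u$. There is $(\sigma,\sigma')\ne0$ such that

$$e^{\Lambda(y)}\langle\sigma,g(u,y)\rangle+\langle\sigma',g(u,y)\rangle\ge0\qquad\text{on }B.$$

The left side vanishes at $y=u$, so its differential vanishes there. This gives $\sigma'=-\sigma$. Hence $h=\langle\sigma,g(u,\cdot)\rangle$ satisfies $h\Lambda\ge0$.

Both $h$ and $\Lambda$ vanish at $u$ with nonzero differentials. They thus have the same zero set near $u$, and $\Lambda=kh$ for a smooth function $k$ with $k(u)\ne0$. For $e\in\ker d\Lambda(u)$ it follows that

$$\nabla^2\Lambda(u)[e,e]=k(u)\,\big\langle\sigma,\partial_y^2g(u,u)[e,e]\big\rangle=d\Lambda(u)\big(\Gamma_u(e,e)\big).$$

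This is (G).

Let $x_0,\dots,x_{n+1}$ be the observations in the hypothesis. Their scores remain in general position on a ball about $y_0$, where Lemma A.2 applies. On this ball, $df_{n+1}=\sum_{m=1}^n\gamma_m\,df_m$ with all $\gamma_m\ne0$, and the forms $df_{n+1}-df_1$ and $df_{n+1}-df_2$ are independent. By (15), $\lambda$ is constant.

The functions (18) therefore solve the linear system $\mathcal H\psi=2a\,d\psi$. Along each ray from $y_0$, this is a linear differential equation for $d\psi$. A solution on the ball is thus determined by its value and differential at $y_0$. The map $\phi=(\psi_{x_1},\dots,\psi_{x_n})$ is a local coordinate system, and it follows that every $\psi_x$ is an affine function of $\phi$. Solving (18) for $f_x$ gives (b). ∎

**Proof of Corollary 4.5.** Let $e^{-v}$ be the density of $Z_1$. The range of $v'$ is a nondegenerate interval, so the set of scores has nonempty interior at every point, and Theorem 4.4 applies. The two stated noise models satisfy (b), with $\phi_i(y)=y_i$ and $\phi_i(y)=e^{-\kappa y_i}$ respectively.

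Conversely, assume (b). Vary the first two components of the observation independently between two values each, chosen so that each change alters the score at $y_0$. In case (P), the four associated affine functions satisfy $\ell_{00}\ell_{11}=\ell_{10}\ell_{01}$. By unique factorization, $\ell_{00}$ is proportional to $\ell_{10}$ or to $\ell_{01}$, contrary to this choice. So case (E) holds.

The functions $y\mapsto v(z-y_1)-v(-y_1)$, $z\in\mathbb R$, are then affine in $\phi$ and have parallel differentials. Let $s_0$ be the first coordinate of $y_0$. For all $z$ and all $s$ near $s_0$, we obtain

$$v(z-s)-v(-s)=T(z)\varphi(s)+C(z),\qquad\varphi'(s_0)\ne0,$$

with $T$ and $\varphi$ smooth. We conclude as in the classical determination of exponential location families [7]. Differentiation gives $v''(z-s)=-T'(z)\varphi'(s)$, and hence $v'''=\kappa v''$ on $\mathbb R$ for a constant $\kappa$. If $\kappa=0$, then $Z_1$ is Gaussian. Otherwise $v(z)=Ae^{\kappa z}-Bz+C_0$, and integrability of $e^{-v}$ makes $e^{\kappa Z_1}$ a Gamma variable. ∎

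## Appendix D. The example of Remark 3.3

Let $\Omega$ be a disc of small radius $\delta$ about $(-1,0)$. Each difference of two distinct functions in (8) is $\pm r_k$. Its level sets are the intersections of $\Omega$ with the lines $r^3+ry_1+y_2=0$. As $r$ ranges over an interval, these affine functions span a space of dimension three. In a model of type (E) or (P), the equations of the level lines of a likelihood ratio span a space of dimension at most two. Hence statement 5 fails.

Let $\pi$ be any prior, normalized to have mass one, and let $u_0,u_1,u_2$ be its posterior means. To prove statement 2, we must solve

$$R(u_i)-R(u_j)<c_i(u_j)-c_i(u_i)\qquad\text{whenever }u_i\ne u_j,$$

and set $R=+\infty$ elsewhere. A finite system of strict difference inequalities is solvable if the right sides have a positive sum around every simple cycle. Here such cycles have length two or three.

For a cycle of length two, put $\Lambda=c_j-c_i$. There is an affine function $h$ with the same sign as $\Lambda-\Lambda(u_j)$ on $\Omega$. Since $h(u_j)=0$,

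$$h(u_i)\int e^{-c_i}\,d\pi=\int h\,\big(e^{\Lambda}-e^{\Lambda(u_j)}\big)\,e^{-c_j}\,d\pi.$$

The right side is positive unless the two posteriors coincide. Thus $u_i\ne u_j$ implies $\Lambda(u_i)>\Lambda(u_j)$, as required.

For a cycle of length three, let $\bar y$ and $\Sigma\ne0$ be the mean and covariance of $\pi$, and let $g_i=\nabla c_i(-1,0)$. Uniformly in $\pi$,

$$u_i=\bar y-\Sigma g_i+O(\delta\operatorname{tr}\Sigma).$$

For either cyclic order, this gives

$$\sum_i\big(c_i(u_{i+1})-c_i(u_i)\big)=\frac12\sum_i\big\langle\Sigma(g_i-g_{i+1}),\,g_i-g_{i+1}\big\rangle+O(\delta\operatorname{tr}\Sigma).$$

The vectors $\nabla r_k=-(r_k,1)/(3r_k^2+y_1)$ are pairwise independent. The main term is therefore at least a fixed positive multiple of $\operatorname{tr}\Sigma$, and the sum is positive when $\delta$ is small. ∎
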